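\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\br}{\bar r}
\newcommand{\PO}{\mathcal{P}_{\bar\Omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Sample Threshold and Contraction Radius for Geometry Reconstruction from Euclidean Distances using MatrixIRLS}
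\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruction of $n$ points in $\R^r$ from $m$ random pairwise distances is a basic low-rank recovery problem. Ghosh, Tasissa and K\"ummerle proved that the reweighted least squares method MatrixIRLS converges locally at a quadratic rate if $m\ge C\nu rn\log n$, where $\nu$ is a coherence parameter. We sharpen both the sample size and the radius in this theorem, without changing the algorithm. For every configuration in general position with $r=o(n/\log n)$, local quadratic convergence holds with high probability as soon as $m\ge(1+o(1))nr$ and each point occurs in $r$ observed pairs. No incoherence is assumed, and the threshold is sharp, including its leading constant. For Gaussian configurations with $m\ge(1+\theta)nr+C_\theta n\log n$, and for incoherent configurations, we obtain a radius that is free of the condition number $\kappa$. In fixed dimension and with $m\asymp n\log n$, the relative radius grows from order $n^{-3}/\kappa$ to order $(\log n)/n$, and we show that the iteration is not a contraction on any ball of larger order.
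\end{abstract}

\section{Introduction}

Molecular structure determination, sensor localization and manifold learning all require the positions of points to be inferred from some of their mutual distances. This is the Euclidean Distance Geometry (EDG) problem.

\begin{problem}\label{prob}
Let $P=[\pp_1,\dots,\pp_n]\in\R^{r\times n}$ have rank $r$ and satisfy $P\one=0$. Let $\II$ be the set of all $L=\binom n2$ pairs in $[n]$. Given $\|\pp_i-\pp_j\|^2$ for the pairs in a set $\Omega\subset\II$ of size $m$, find the Gram matrix $X^0=P^\top P$.
\end{problem}

Put $w_{ij}=(e_i-e_j)(e_i-e_j)^\top$. A symmetric matrix $X$ is \emph{feasible} if $X\one=0$ and $\langle w_{ij},X\rangle=\|\pp_i-\pp_j\|^2$ for all $ij\in\Omega$. Problem~\ref{prob} then leads to the rank minimization problem
\[
\min\ \rank(X)\quad\text{subject to $X$ feasible}.
\]
Throughout, $\sigma_1\ge\dots\ge\sigma_r>0$ are the nonzero eigenvalues of $X^0$, and
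\[
p=\frac mL,\qquad \kappa=\frac{\sigma_1}{\sigma_r},\qquad
\sigma_*=\Big(\sum_{i\le r}\sigma_i^{-2}\Big)^{-1/2}\in\Big[\frac{\sigma_r}{\sqrt r},\,\sigma_r\Big].
\]
For matrices, $\|\cdot\|$ is the spectral norm.

Ghosh, Tasissa and K\"ummerle \cite{GTK} approach this problem with MatrixIRLS, an iteratively reweighted least squares (IRLS) method. Their main result \cite[Theorem 4.3]{GTK} gives local quadratic convergence under two hypotheses: (a) $m\ge4900\,\nu rn\log n$ pairs are drawn at random, and (b) an iterate lies within a distance of order $\kappa^{-1}(p/(n\log n))^{3/2}\sigma_r$ from $X^0$ and has just updated the smoothing parameter. The unknown matrix has fewer than $nr$ degrees of freedom, and the experiments in \cite{GTK} succeed at small multiples of that number. We ask how many distances local quadratic convergence really requires, and on how large a ball it holds.

\subsection{Our Contribution}

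Theorem~\ref{thm:main} weakens both hypotheses. The following table compares the results for $p\le n^{-1/2}$. Radii are given up to constants, $\theta\in(0,1]$ is arbitrary, $\mu$ is the standard coherence, and $m_{\deg}$ is the number of samples after which each point occurs in $r$ pairs.

\begin{center}
\begin{tabular}{llll}
\toprule
& Configuration & Number of distances & Radius\\
\midrule
\cite{GTK} & any & $4900\,\nu rn\log n$ & $\kappa^{-1}\big(\frac{p}{n\log n}\big)^{3/2}\sigma_r$\\
(a1) & general position, $r\le c_\theta n/\log n$ & $\max\{(1+\theta)nr,\ m_{\deg}\}$ & positive\\
(a2) & Gaussian, $r\le c_\theta n$ & $(1+\theta)nr+C_\theta n\log n$ & $p\,\sigma_*$\\
(a3) & any & $80\,\mu rn\log n$ & $p\,\sigma_*$\\
\bottomrule
\end{tabular}
\end{center}

For $r\gg\log n$, cases (a1) and (a2) replace the oversampling factor $4900\,\nu\log n$ by $1+\theta$. For fixed $r$, case (a1) needs $(\frac12+o(1))n\log n$ distances. Since always $\nu\ge\mu^2r/6$, case (a3) covers every instance covered by \cite{GTK}. Theorem~\ref{thm:sharp} shows that the sample size in (a1) is asymptotically exact, and that in the sparse regime the contraction radius in (a2) and (a3) is optimal up to a factor of order $\sqrt r$.

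The results are stated in Section~\ref{sec:theory}. Like the theorem they improve, they are local. The Supplementary Material lists the limitations (Appendix~\ref{app:lim}) and contains the proofs (Appendices~\ref{app:rigid}--\ref{app:conv}).

\section{Related Work}

Tasissa and Lai \cite{TL} proved that nuclear norm minimization solves Problem~\ref{prob} from $O(\nu rn\log^2n)$ distances. Among non-convex methods, Smith, Cai and Tasissa \cite{SCT1,SCT2} analyze Riemannian gradient schemes and their initialization under incoherence, and Li and Sun \cite{LS} prove global convergence of a projected gradient method from $O(\mu^2r^3\kappa^2n\log n)$ distances. For entrywise matrix completion, global recovery is now known at or near the order $\mu rn\log n$ \cite{CLY,Hariri,Yan}. None of these guarantees goes below $rn\log n$ samples. The matching lower bound of Cand\`es and Tao \cite{CT} concerns block-structured matrices. In geometric terms these have most of their points on one hyperplane, so it does not conflict with (a1) or (a2).

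MatrixIRLS is due to K\"ummerle and Mayrink Verdun \cite{KMV}. Linear rates for its convex, nuclear norm version are proved in \cite{KMS}. As in \cite{KMV,GTK}, our one-step estimate combines the optimality condition of the least squares step with a null space inequality. We gain by estimating the blocks of the error separately and by allowing the smoothing parameter to stall.

The connection between low-rank completion and rigidity theory goes back to Singer and Cucuringu \cite{SC}. For \emph{generic} points, Lew, Nevo, Peled and Raz \cite{LNPR} showed that the random graph becomes rigid at time $m_{\deg}$ when $r$ is fixed. Peled and Peleg \cite{PP} found the sharp threshold for $r=o(\sqrt n)$, and Krivelevich, Lew and Michaeli \cite{KLM} found the largest dimension of rigidity at all densities up to a constant factor. Generic rigidity gives no information on a prescribed configuration in general position, and no bound on the conditioning. Reconstructibility of non-generic point sets has been studied in fixed dimension \cite{Girao,Barnes}.

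Our proof of (a1) follows the three stages of \cite{LNPR,PP}: a dense closure, a large clique, and absorption of the remaining vertices. The counting argument in the first stage is that of \cite[Lemmas 3.1 and 3.2]{PP}. The new ingredient is Lemma~\ref{lem:anchor}, which produces the clique without genericity and far beyond $r=\sqrt n$. The proof of (a2) borrows the separate treatment of localized and spread-out vectors from random matrix theory \cite{RV}. The diagonal resolvent traces used there are a regularized form of Peled's local flexibility \cite{Peled}.

\section{MatrixIRLS for Euclidean Distance Geometry}

We recall the algorithm of \cite{GTK}, writing its weight operator as a matrix product.

\begin{definition}[\cite{KMV,GTK}]
For a symmetric matrix $X=U\diag(x_i)U^\top$ with $U$ orthogonal, and for $\epsilon>0$, let $M=U\diag(\max\{|x_i|,\epsilon\})U^\top$. The \emph{weight operator} is $W_{X,\epsilon}(Z)=M^{-1}ZM^{-1}$. We write $\|Z\|_M=\|M^{-1/2}ZM^{-1/2}\|_F$.
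\end{definition}

\begin{algorithm}[h]
\caption{MatrixIRLS for EDG \cite{GTK}, with rank estimate $r$}\label{alg}
\begin{algorithmic}
\STATE Set $\epsilon_0=\infty$ and $W_0=\mathrm{Id}$.
\FOR{$k=1,2,\dots$}
\STATE $X^{(k)}=\argmin\{\langle X,W_{k-1}(X)\rangle: X\text{ feasible}\}$
\STATE $\epsilon_k=\min\{\epsilon_{k-1},\sigma_{r+1}(X^{(k)})\}$
\STATE $W_k=W_{X^{(k)},\epsilon_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\epsilon_k=0$, the algorithm stops, and all later iterates are taken to equal $X^{(k)}$. The feasible set is $X^0+\N$, where
\[
\N=\{Z=Z^\top: Z\one=0,\ \langle w_\alpha,Z\rangle=0\text{ for all }\alpha\in\Omega\}.
\]
The \emph{successor} $X^+$ of a pair $(X,\epsilon)$, that is, the next iterate, is therefore the feasible matrix with
\begin{equation}\label{eq:opt}
\langle X^+,W_{X,\epsilon}(Z)\rangle=0\qquad\text{for all }Z\in\N .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

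Section~\ref{sec:local} states the convergence theorem and its sharpness. Section~\ref{sec:angle} reduces the convergence theorem to a bound on one geometric quantity.

\subsection{Local Convergence Analysis of Algorithm~\ref{alg}}\label{sec:local}

Let $\Pi_0$ be the orthogonal projector onto the range of $X^0$, and let $Q_0=I-\Pi_0$.

\begin{definition}[Coherence and general position]
The \emph{standard coherence} of $X^0$ is $\mu=\frac nr\max_i(\Pi_0)_{ii}$. The points are in \emph{general position} if any $r+1$ of them are affinely independent.
\end{definition}

\begin{remark}
The parameter $\nu$ of \cite{GTK} satisfies $\sum_{\beta\in\II}\langle w_\alpha-Q_0w_\alpha Q_0,w_\beta\rangle^2\le2\nu r/n$ for all $\alpha\in\II$. This forces $\nu\ge\mu^2r/6$. Indeed, choose $i$ with $(\Pi_0)_{ii}=\mu r/n$ and, using $\Pi_0\one=0$, choose $j$ with $(\Pi_0)_{ij}\le0$. The matrix $F=w_{ij}-Q_0w_{ij}Q_0$ has $F_{ii}=2t-t^2$, where $t=(\Pi_0)_{ii}-(\Pi_0)_{ij}\in[\mu r/n,\sqrt2]$. Since $F\one=0$, its diagonal $g$ satisfies
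\[
\sum_\beta\langle F,w_\beta\rangle^2=\tfrac12\|g\one^\top+\one g^\top-2F\|_F^2\ge n\|g\|^2\ge(2-\sqrt2)^2\mu^2r^2/n .
\]
\end{remark}

Order $\II$ uniformly at random, independently of the points, and let $\Omega_m$ consist of the first $m$ pairs. For fixed $m$ this is the sampling model of \cite{GTK}. We regard sets of pairs as graphs on $[n]$, so that $m_{\deg}$ is the first $m$ for which $\Omega_m$ has minimum degree $r$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$ with $\theta$ fixed, uniformly over the admissible $r$, $m$ and configurations.

\begin{theorem}[Local quadratic convergence at the sharp threshold]\label{thm:main}
For each $\theta\in(0,1]$ there are $c_\theta,C_\theta>0$ with the following property. Let $\Omega=\Omega_m$, and assume one of the following.
\begin{itemize}
\item[\textbf{(a1)}] $r\le c_\theta n/\log n$, and either
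\begin{itemize}
\item the points are in general position and $m\ge\max\{(1+\theta)nr,\,m_{\deg}\}$, or
\item no affine hyperplane contains more than $\theta n/320$ of the points and $m\ge\max\{(1+\theta)nr,\,100\,n\log n\}$.
\end{itemize}
\item[\textbf{(a2)}] $r\le c_\theta n$, the points are obtained by centering $n$ independent samples of a nondegenerate Gaussian distribution on $\R^r$, and $m\ge(1+\theta)nr+C_\theta n\log n$.
\item[\textbf{(a3)}] $m\ge80\,\mu rn\log n$.
\end{itemize}
Then w.h.p.\ there is a radius $\varrho>0$, given by \eqref{eq:radius} below, such that the following holds. If \textbf{(b)} an iterate of Algorithm~\ref{alg} satisfies $\epsilon_k=\sigma_{r+1}(X^{(k)})$ and $\|X^{(k)}-X^0\|<\varrho$, then
\begin{equation}\label{eq:rate}
\|X^{(k+\ell)}-X^0\|_F\le\varrho\,\Big(\frac{\|X^{(k)}-X^0\|}{\varrho}\Big)^{2^\ell}\qquad\text{for all }\ell\ge1 .
\end{equation}
Moreover, $\varrho\ge\frac{1}{100}\min\{c_\theta p,n^{-1/2}\}\sigma_*$ in case (a2), and $\varrho\ge\frac1{100}\min\{p/3,n^{-1/2}\}\sigma_*$ in case (a3).
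\end{theorem}

The proof does not use the history of the iteration, so the theorem also applies to any feasible warm start. In this form it is sharp. Let $\PO$ keep the diagonal of a symmetric matrix and its entries indexed by pairs in $\Omega$, and set all other entries to zero.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Omega$ be any set of $m<\binom{n-r}2$ pairs. For feasible $X$ of rank larger than $r$, let $X^+$ be the successor of $(X,\sigma_{r+1}(X))$.
\begin{itemize}
\item[(i)] If $m<nr-\binom{r+1}2$, or if some vertex has degree less than $r$, then
\[
\limsup_{X\to X^0}\frac{\|X^+-X^0\|}{\|X-X^0\|}>0 .
\]
\item[(ii)] Let $G$ be the pseudoinverse of $X^0$, and suppose that $\|\PO G\|_F^2\le q\|G\|_F^2$ with $q\le\frac12$. For each $0<\delta\le\sqrt q\,\sigma_r$ there is a feasible $X$ with $\|X-X^0\|=\sigma_{r+1}(X)=\delta$ and
\[
\|X^+-X^0\|_F\ge\frac{\delta^2}{16\,q\,\sigma_*},\qquad \|X^+-X^0\|\ge\frac{\delta^2}{16\,q\sqrt r\,\sigma_*}.
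\]
In cases (a2) and (a3), for large $n$, the inequality $\|\PO G\|_F^2\le Cp\|G\|_F^2$ holds with probability at least $0.9$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

By (i), the first threshold in (a1) cannot be lowered by any fixed factor, and its term $m_{\deg}$ cannot be lowered at all. By (ii), the quadratic constant $1/\varrho$ in \eqref{eq:rate} has the optimal order $1/(p\sigma_*)$ in cases (a2) and (a3) whenever $p\le n^{-1/2}$. If also $q=Cp\le1/(1024r)$, then a single step can double the spectral error at distance $\delta=32q\sqrt r\,\sigma_*$. So the contraction radius is optimal up to a factor of order $\sqrt r$.

\subsection{Transversality of the Null Space and the Tangent Space}\label{sec:angle}

The tangent space at $X^0$ of the manifold of symmetric rank-$r$ matrices is $\{Z=Z^\top:Q_0ZQ_0=0\}$. The squared sine of its smallest angle with $\N$ is
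\[
\lambda_\Omega=\min\{\|Q_0ZQ_0\|_F^2:Z\in\N,\ \|Z\|_F=1\},
\]
with $\lambda_\Omega=1$ if $\N=\{0\}$. It does not decrease when pairs are added to $\Omega$. It takes the place of the restricted isometry property in \cite{GTK}.

\begin{theorem}[Transversality]\label{thm:angle}
With high probability, $\lambda_\Omega>0$ in case (a1), $\lambda_\Omega\ge c_\theta p$ in case (a2), and $\lambda_\Omega\ge p/3$ in case (a3).
\end{theorem}

\begin{theorem}[Deterministic convergence]\label{thm:det}
For any configuration and any $\Omega$ with $\lambda_\Omega>0$, hypothesis (b) implies \eqref{eq:rate} with
\begin{equation}\label{eq:radius}
\varrho=\tfrac1{100}\min\{\lambda_\Omega,n^{-1/2}\}\,\sigma_* .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is the combination of these two statements. We prove Theorem~\ref{thm:angle} in Appendices~\ref{app:rigid} and~\ref{app:quant}, and Theorems~\ref{thm:det} and~\ref{thm:sharp} in Appendix~\ref{app:conv}.

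\section{Conclusion}

For points in general position in dimension $r=o(n/\log n)$, local quadratic convergence of MatrixIRLS from random distances has asymptotically only two obstructions: too few distances in total, and too few distances at one point. For Gaussian and incoherent configurations, the contraction radius is governed by the fraction of observed pairs and does not shrink with the condition number. Convergence of Algorithm~\ref{alg} from its own initialization remains open.

\appendix
\section*{Supplementary Material}

\section{Limitations}\label{app:lim}

All guarantees are local. They assume exact distances and exact solutions of the least squares problems. In case (a1) the radius is explicit in terms of $\lambda_\Omega$, but we prove only that it is positive. Theorem~\ref{thm:sharp} concerns the ball on which every feasible matrix is contracted; the set of starting points that eventually converge may be larger. We do not claim optimality of the radius for $p>n^{-1/2}$, or of the upper bounds on $r$.

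\section{Proof of Transversality at the Sharp Threshold}\label{app:rigid}

This section proves case (a1) of Theorem~\ref{thm:angle}. From now on, $c$ and $C$ denote positive absolute constants, and $J=I-\frac1n\one\one^\top$. We use the Chernoff bound $\Pr[\xi\le(1-u)\E\xi]\le\exp(-u^2\E\xi/2)$ for binomial $\xi$.

For $V=[v_1,\dots,v_n]\in\R^{r\times n}$ let $\phi_{ij}(V)=\langle\pp_i-\pp_j,v_i-v_j\rangle$. Let $\rk\Omega$ be the dimension of the span of the linear forms $\phi_\alpha$, $\alpha\in\Omega$. The \emph{closure} $\cl\Omega$ is the graph of all pairs whose form lies in this span. For $S\subset[n]$, let $\II[S]$ be the set of pairs inside $S$. We call $S$ \emph{spanning} if its points affinely span $\R^r$. The first lemma collects standard facts of rigidity theory.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(i)] $\lambda_\Omega>0$ if and only if $\cl\Omega=\II$.
\item[(ii)] If $S$ is spanning, then $\rk\II[S]=r|S|-\binom{r+1}2$.
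\item[(iii)] Let $S$ be a spanning clique of $\cl\Omega$. Suppose that each $i\in B$ forms a spanning set together with its $\cl\Omega$-neighbors in $S$. Then $S\cup B$ is a clique of $\cl\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The tangent matrices are those of the form $Z=P^\top V+V^\top P$, and $\langle w_\alpha,Z\rangle=2\phi_\alpha(V)$. If $\cl\Omega=\II$ and such a $Z$ lies in $\N$, then $2Z_{ij}=Z_{ii}+Z_{jj}$ for all $i,j$, so $Z=JZJ=0$. If $\cl\Omega\ne\II$, some $V$ is annihilated by the forms of $\Omega$ but not by all forms. After a translation $V\one=0$, and then $0\ne Z\in\N$.

(ii) Suppose $\phi_\alpha(V)=0$ on $\II[S]$. Translate the points and the vectors $v_i$ so that both vanish at one vertex of $S$. Then $\langle\pp_i,v_j\rangle=-\langle\pp_j,v_i\rangle$ for all $i,j\in S$. Define $A$ by $A\pp_b=v_b$ on a basis chosen among these points. Then $A$ is skew, and $\langle\pp_b,v_j-A\pp_j\rangle=0$ for all $b$ and all $j\in S$. Hence $V$ agrees on $S$ with a \emph{trivial motion} $v_i=A\pp_i+t$. The trivial motions are annihilated by all forms, and their restrictions to $S$ form a space of dimension $\binom{r+1}2$.

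(iii) Let $V$ be annihilated by the forms of $\Omega$. After subtracting a trivial motion, $V$ vanishes on $S$. For $i\in B$, the vector $v_i$ is then orthogonal to vectors $\pp_i-\pp_j$ that span $\R^r$. So $V$ vanishes on $S\cup B$.
\end{proof}

Put $\gamma=\theta/160$ and $h=r+\log n$. In both alternatives of (a1), for large $n$,
\begin{equation}\label{eq:hyper}
\text{no affine hyperplane contains more than $\gamma n/2$ of the points.}
\end{equation}

The next lemma turns a dense part of the closure into a clique. Observing all pairs in a small random set of anchors would have this effect, and we show that a few uniformly random pairs can substitute for them.

\begin{lemma}[Random anchors]\label{lem:anchor}
Let $s=\lceil32h/\gamma\rceil$ and $T=\lceil4s^2\log n\rceil$. Condition on $\Omega_t$, where $t+T\le L$. Let $R\ne\emptyset$ be a set in which every vertex has at least $\gamma n$ neighbors in $R$ in the graph $\cl\Omega_t$. Then $R$ is a clique of $\cl\Omega_{t+T}$ with probability at least $1-n^{-2}$.
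\end{lemma}

\begin{proof}
Draw $s$ independent uniform vertices of $[n]$, and let $S$ be the set of those that lie in $R$. Fix $i\in R$, and consider the affine hull of the $\cl\Omega_t$-neighbors of $i$ in $R$ drawn so far. By \eqref{eq:hyper}, each draw enlarges this hull with probability at least $\gamma/2$ until it equals $\R^r$. So the neighbors of $i$ in $S$ fail to be spanning with probability at most $\Pr[\Bin(s,\gamma/2)\le r]\le e^{-2h}\le n^{-2}$. With probability at least $\frac12$, the set $S$ is therefore \emph{good}, meaning that no $i\in R$ fails. For good $S$, Lemma~\ref{lem:facts}(iii) gives $\II[R]\subset\cl(\Omega_t\cup\II[S])$.

For any $\Omega'\supset\Omega_t$ define
\[
f(\Omega')=\rk(\Omega'\cup\II[R])-\rk\Omega',\qquad D(\Omega')=\II[R]\setminus\cl\Omega' .
\]
For good $S$ we have $f(\Omega')\le|D(\Omega')\cap\II[S]|$. A given pair lies in $\II[S]$ with probability at most $s^2/n^2$. Averaging over $S$ yields the deterministic inequality
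\[
\frac{|D(\Omega')|}{L}\ge\frac{2|D(\Omega')|}{n^2}\ge\frac{f(\Omega')}{s^2}.
\]
Adding a pair to $\Omega'$ never increases $f$, and adding a pair of $D(\Omega')$ decreases it by one. Hence $\E[f(\Omega_{u+1})\mid\Omega_u]\le(1-s^{-2})f(\Omega_u)$ for $u\ge t$. It follows that $\E f(\Omega_{t+T})\le n^2e^{-T/s^2}\le n^{-2}$. Since $f$ is a nonnegative integer, this proves the lemma.
\end{proof}

\begin{lemma}[A large clique]\label{lem:clique}
Let $\bar m=\lfloor\max\{(1+\theta)nr,\frac14n\log n\}\rfloor$ and $r\le c\,\theta^4n/\log n$. Then w.h.p.\ $\cl\Omega_{\bar m}$ has a clique with more than $3n/4$ vertices.
\end{lemma}

\begin{proof}
Let $m_1=\lceil(1-\theta/4)(\bar m+1)\rceil$, so that $m_1\ge(1+\theta/2)nr$. Fix a set $R$ that is empty or spanning, and whose complement $B$ has size $bn\ge n/4$. At least $bL$ pairs meet $B$. As long as $\cl(\Omega_t\cup\II[R])$ contains at most a fraction $\theta/8$ of them, the next pair increases $\rk(\Omega_t\cup\II[R])$ with probability at least $(1-\theta/8)b$. By Lemma~\ref{lem:facts}(ii), this rank increases at most $rbn$ times. So the fraction is still at most $\theta/8$ at time $m_1$ with probability at most
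\[
\Pr[\Bin(m_1,(1-\theta/8)b)\le rbn]\le e^{-c\theta^2m_1}.
\]
Since $m_1/n\to\infty$, we may take a union bound over the at most $2^n$ sets $R$. Thus w.h.p., for all of them, $\cl(\Omega_{m_1}\cup\II[R])$ contains at least $\theta L/32\ge2\gamma n^2$ pairs meeting $B$.

We now grow a clique in rounds, starting from $R=\emptyset$ at time $m_1$. Suppose that at time $t$ the set $R$ is a clique of $\cl\Omega_t$, and that either $R=\emptyset$ or $\gamma n+1\le|R|\le3n/4$. In the latter case $R$ is spanning by \eqref{eq:hyper}. Then $\cl\Omega_t$ has at least $2\gamma n^2$ edges meeting $B$. Repeatedly delete from this graph a vertex of $B$ whose current degree is below $\gamma n$. Fewer than $\gamma n^2$ edges are deleted, so at least $\gamma n$ vertices of $B$ survive. Together with $R$ they form a set $R'$ of minimum degree at least $\gamma n$. By Lemma~\ref{lem:anchor}, $R'$ is a clique at time $t+T$, except with probability $n^{-2}$.

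After at most $1/\gamma$ rounds the clique has more than $3n/4$ vertices. The rounds use at most $C\theta^{-3}h^2\log n$ pairs, while $\bar m-m_1\ge\theta nh/40$. The bound on $r$ makes the first number the smaller one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle} in case (a1)]
Generate the random order from independent uniform labels in $[0,1]$, and let $G_d$ be the graph of pairs with label at most $d/n$. It is a binomial random graph, it equals one of the $\Omega_t$, and for $d\ge1$ it has w.h.p.\ $(1+o(1))nd/2$ edges.

We have $m\ge\bar m$ w.h.p., because a random graph with at most $\frac14n\log n$ edges has isolated vertices w.h.p. Call $i\in B$ \emph{attached} if $i$ and its neighbors outside $B$ form a spanning set. By Lemmas~\ref{lem:clique} and~\ref{lem:facts}(iii), applied to the complement $B$ of a largest clique of $\cl\Omega_m$, it suffices to show that
\begin{equation}\label{eq:absorb}
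\text{in $\Omega_m$, every $B$ with $1\le|B|\le n/4$ contains an attached vertex.}
\end{equation}

Let $d\ge\max\{2r,\frac12\log n\}$, and fix $B$ and $i\in B$. In $G_d$, the vertex $i$ has fewer than $0.6d$ neighbors outside $B$ with probability at most $e^{-0.015d}$. Otherwise, expose $\lceil0.6d\rceil$ of these neighbors in random order. While the affine hull of $\pp_i$ and the exposed points is proper, the next point lies in it with probability at most $\gamma$. If $i$ is not attached, this happens for at least a sixth of the exposed points, which has probability at most $(6e\gamma)^{0.1d}$. So $i$ is unattached with probability at most $e^{-d/80}$. These events are independent for different $i\in B$. Hence some set of size $b$ has no attached vertex with probability at most
\begin{equation}\label{eq:union}
\big(\tfrac{en}b\,e^{-d/80}\big)^b .
\end{equation}
For $d\ge d_+:=160\log n$, the sum of \eqref{eq:union} over $b\ge1$ tends to zero. Taking $d=\max\{2r,d_+\}$ proves \eqref{eq:absorb} in the second alternative of (a1), and in the first alternative when $2r\ge d_+$.

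It remains to treat general position with $2r<d_+$. A vertex is now attached as soon as it has $r$ neighbors outside $B$. Let $\pi(d)=\Pr[\Bin(n-1,d/n)<r]$, and define $d_0$ by $\pi(d_0)=n^{-0.9}$. The inequality $\pi(d)\ge(1-d/n)^{n-1}$ and the Chernoff bound give $\frac12\log n\le d_0\le d_+$. In $G_{d_0}$, the number of vertices of degree below $r$ has mean $n^{0.1}$. Two given vertices both have this property with probability at most $\Pr[\Bin(n-2,d_0/n)<r]^2\le(1+o(1))\pi(d_0)^2$. By Chebyshev's inequality, $|G_{d_0}|<m_{\deg}$ w.h.p.

Put $d_-=\max\{2r,d_0\}$. Then $G_{d_-}\subset\Omega_m$ w.h.p. If $G_{d_+}\subset\Omega_m$ we are done, so we may assume $G_{d_-}\subset\Omega_m\subset G_{d_+}$. For $d=d_-$, the sum of \eqref{eq:union} over $b\ge n^{0.999}$ tends to zero. For smaller sets we use two further facts, each valid w.h.p. Call a vertex \emph{low} if its degree in $G_{d_-}$ is below $r+8$.
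\begin{itemize}
\item Every set of $b\le n^{0.999}$ vertices spans fewer than $2b$ edges of $G_{d_+}$. Indeed, the union bound is $\sum_b\big(\frac{en}b(\frac{ebd_+}{4n})^2\big)^b=o(1)$.
\item No two low vertices are within distance two in $G_{d_+}$. Indeed, each probability of $\Bin(n-1,d_-/n)$ is at most $2d_+$ times the preceding one, so
\[
\Pr[\Bin(n-3,d_-/n)<r+8]\le\Pr[\Bin(n-1,d_-/n)<r+10]\le n^{-0.9+o(1)}.
\]
The expected number of paths of length one or two with two low ends is thus at most $n^{1+o(1)}n^{-1.8}$.
\end{itemize}
Suppose that $1\le|B|\le n^{0.999}$ and that no vertex of $B$ is attached. Since $\Omega_m$ has minimum degree at least $r$, each low vertex of $B$ has a neighbor in $B$. By the second fact these neighbors are distinct and not low. So at least half of the vertices of $B$ are not low, and each of those has at least $9$ neighbors in $B$. Then $B$ spans at least $9|B|/4$ edges, contradicting the first fact.
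\end{proof}

\section{Sampling Bounds and Proof of Quantitative Transversality}\label{app:quant}

This section proves cases (a2) and (a3) of Theorem~\ref{thm:angle}. We first pass from distances to entries by the classical double centering. Let $\br=r+1$, let $Y\in\R^{n\times\br}$ have the same column space as $[P^\top,\one]$, and put
\[
F(V)=YV^\top+VY^\top,\qquad \widehat T=\{F(V):V\in\R^{n\times\br}\}.
\]

\begin{lemma}\label{lem:lift}
If $\|\PO F\|_F^2\ge\beta\|F\|_F^2$ for all $F\in\widehat T$, then $\lambda_\Omega\ge\beta/(1+\beta)$.
\end{lemma}

\begin{proof}
Let $Z\in\N$ have diagonal $g$. Put $S=Q_0ZQ_0$ and $F=Z-S-\frac12(g\one^\top+\one g^\top)\in\widehat T$. Then $\PO(F+S)=0$ and $JFJ=Z-S$. Therefore
\[
\|S\|_F^2\ge\|\PO F\|_F^2\ge\beta\|F\|_F^2\ge\beta\|Z-S\|_F^2=\beta(\|Z\|_F^2-\|S\|_F^2).\qedhere
\]
\end{proof}

\subsection{Incoherent Configurations}

We use the matrix Chernoff inequality without replacement \cite[Theorem 2.2]{Tropp} in the following form. Suppose that $L$ positive semidefinite operators on an $N$-dimensional space have norm at most $b$ and sum to the identity. Then the sum of $pL$ of them, chosen uniformly, has smallest eigenvalue at least $p/2$, except with probability $Ne^{-p/(8b)}$.

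\begin{proof}[Proof of Theorem~\ref{thm:angle} in case (a3)]
Let $\mathcal P$ be the projector onto $\widehat T$, and let $\mathcal D$ be the projector onto the diagonal matrices. The projector onto the column space of $Y$ has diagonal entries at most $(\mu r+1)/n$. So $b_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$ satisfies $\|\mathcal Pb_{ij}\|_F^2\le4\mu r/n$. The operators $\mathcal P(b_\alpha\otimes b_\alpha+\mathcal D/L)\mathcal P$ have norm at most $5\mu r/n$ and sum to the identity on $\widehat T$. Their sum over $\Omega$ is dominated by $\mathcal P\PO\mathcal P$. Hence Lemma~\ref{lem:lift} applies with $\beta=p/2$, except with probability $n^2e^{-m/(20\mu rn)}\le n^{-2}$.
\end{proof}

\subsection{Gaussian Configurations}

In case (a2) we may take the rows of $Y$ to be $y_i=(g_i,1)$ with independent standard Gaussian vectors $g_i$, whatever the covariance. We assume $p\le p_\theta$ for a small constant $p_\theta$, chosen after the other small constants. Larger $p$ follow by monotonicity of $\lambda_\Omega$, after decreasing $c_\theta$. With $C_\theta\ge2$ we have $m\ge(1+\theta)n\br$, so $\br/n\le p$ is small as well. Put
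\[
m_1=\lceil(1-\theta/4)m\rceil\ge(1+\theta/2)n\br,\qquad d=2m_1/n .
\]
Write $v_i$ for the rows of $V$, and $V_S$ for the submatrix with rows in $S$. Define vectors $a_{ij}$ and operators $A_t$ on $\R^{n\times\br}$ by
\[
\langle a_{ij},V\rangle=\frac{F(V)_{ij}}{\sqrt d}=\frac{\langle y_j,v_i\rangle+\langle y_i,v_j\rangle}{\sqrt d},\qquad A_t=\sum_{\alpha\in\Omega_t}a_\alpha\otimes a_\alpha .
\]
The map $F$ vanishes on $\{YH:H^\top=-H\}$. Let $\mathcal V$ be the orthogonal complement of this space. We will bound $A_m$ below on $\mathcal V$. To do so, we show that $A_{m_1}$ has few small eigenvalues, and that the remaining $m-m_1$ pairs detect every vector in the corresponding eigenspace. Let $N(i)$ be the neighborhood of $i$ in $\Omega_{m_1}$.

\begin{lemma}[Regularity]\label{lem:reg}
There are an absolute constant $C_0\ge1$ and numbers $t_0,\eta_1\in(0,1)$ depending on $\theta$ such that, with $\eta_2=\eta_1/100$, the following hold w.h.p.\ for any fixed $\delta\in(0,1)$, provided $p_\theta$ is small and $C_\theta$ is large.
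\begin{itemize}
\item[(G1)] $\|Y\|^2\le2n$. If $|R|\ge(1-\eta_2)n$, then $\sigma_{\min}^2(Y_R)\ge n/2$. If $|S|\le\delta n$, then $\|Y_S\|^2\le C\sqrt\delta\,n$.
\item[(G2)] For each unit vector $x$, at most $\theta n/100$ indices $j$ satisfy $|\langle y_j,x\rangle|\le t_0$.
\item[(G3)] For all $i$, $\sigma_{\min}^2(Y_{N(i)})\ge d/C_0$ and $\|Y_{N(i)}\|^2,\|y_i\|^2\le C_0d$. Also $\|A_m\|\le C_0$.
\item[(G4)] If $S\subset N(i)$ and $|S|\le\eta_1d$, then $\|Y_Sx\|^2\le(\frac12-\frac\theta{20})\|Y_{N(i)}x\|^2$ for all $x$.
\item[(G5)] Every set of $b\le2\eta_2n$ vertices spans at most $\eta_1db/4$ edges of $\Omega_{m_1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use three standard facts \cite[Chapters 5, 7 and 8]{Ver}.
\begin{itemize}
\item The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability $4e^{-ct^2}$.
\item A uniformly random rank-$k$ projection in $\R^N$ maps a fixed unit vector to a vector of norm at most $\sqrt{k/N}+u$, except with probability $2e^{-cu^2N}$.
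\item On a class of sets of VC dimension $k$, the frequencies in $n$ independent samples are w.h.p.\ uniformly within $C\sqrt{k/n}+o(1)$ of the probabilities.
\end{itemize}
By rotation invariance, the singular values of $N\ge\br$ fixed rows of $Y$ are distributed as those of a Gaussian matrix with one column rescaled to length $\sqrt N$. For $u\le1$ they therefore lie within $\sqrt{\br}+u\sqrt N$ of $\sqrt N$, except with probability $Ce^{-cu^2N}$.

(G1) The last remark gives $\frac34nI\preceq Y^\top Y\preceq2nI$. The first fact with $t=C\sqrt{\delta\log(e/\delta)n}$ and a union bound over $S$ give the bound on $\|Y_S\|$; the constant column adds at most $\sqrt{|S|}$. The same bound with $\eta_2$ in place of $\delta$ gives the statement on $Y_R$, if $\eta_1$ is small.

(G2) Uniformly in unit $x$, $\Pr[|\langle y_j,x\rangle|\le t]\le Ct$ for $t\le\frac14$. Slabs in $\R^{\br}$ have VC dimension at most $C\br$, so the third fact applies.

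(G3) We have $d\ge C_\theta\log n$. By the Chernoff bounds for hypergeometric variables, w.h.p.\ all degrees in $\Omega_{m_1}$ and $\Omega_m$ lie between $(1-\theta/8)d\ge(2+\theta/2)\br$ and $2d$. Condition on the graphs and apply the singular value bound to every neighborhood in both. For $A_m$, use $F(V)_{ij}^2\le2\langle y_j,v_i\rangle^2+2\langle y_i,v_j\rangle^2$.

(G4) Let $N=|N(i)|$. The projector onto the column space of $Y_{N(i)}$ is $\Pi=\frac1N\one\one^\top+\Pi'$, where $\Pi'$ is a uniformly random rank-$r$ projector in $\one^\perp$. Here $r/(N-1)\le\br/N\le\frac12-\frac\theta{10}$. The unit vectors with at most $\eta_1d$ nonzero coordinates have a $u$-net of size $\binom N{\lfloor\eta_1d\rfloor}(3/u)^{\eta_1d}$. Choose $u$ and then $\eta_1$ small in terms of $\theta$. By the second fact, except with probability $2e^{-cu^2N/2}$, all these vectors $z$ satisfy
\[
\|\Pi z\|^2\le2\eta_1+\big(\sqrt{r/(N-1)}+2u\big)^2\le\tfrac12-\tfrac\theta{20}.
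\]
For $f=Y_{N(i)}x$ we have $\langle f,z\rangle\le\|f\|\,\|\Pi z\|$. Maximize over $z$ supported on $S$, and take a union bound over $i$.

(G5) With $j=\lceil\eta_1db/4\rceil$, the failure probability for size $b$ is at most $n^b\big(\frac{eb^2d}{2j(n-1)}\big)^j\le n^b2^{-j}\le n^{-b}$.
\end{proof}

\begin{lemma}[No localized motions]\label{lem:deloc}
Under (G3)--(G5) there is $K=K(\theta)\ge1$ such that, for all $V$ and all $R$ with $|R|\ge(1-\eta_2)n$,
\[
\|V\|_F^2\le K\big(\|V_R\|_F^2+\langle V,A_{m_1}V\rangle\big).
\]
\end{lemma}

\begin{proof}
We may assume $R\ne[n]$. Start from the complement of $R$, and repeatedly add a vertex that has more than $\eta_1d$ neighbors in the current set. By (G5), this stops before the size has doubled. Call the result $B$. Again by (G5), every nonempty subset of $B$ contains a vertex with at most $\eta_1d$ neighbors in that subset. So we can orient all edges meeting $B$ such that every tail lies in $B$ and every vertex of $[n]$ has at most $\eta_1d$ incoming edges.

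Put $M_1=\sum_{i\in B}\|Y_{N(i)}v_i\|^2$, $M_2=\sum_{i\notin B}\|Y_{N(i)}v_i\|^2$ and $\vartheta=\theta/20$. Applying (G4) to the in-neighbors of each vertex gives
\[
\sum_{i\to j}\langle y_j,v_i\rangle^2\ge(\tfrac12+\vartheta)M_1,\qquad
\sum_{i\to j}\langle y_i,v_j\rangle^2\le(\tfrac12-\vartheta)(M_1+M_2).
\]
Since $\langle y_j,v_i\rangle=F(V)_{ij}-\langle y_i,v_j\rangle$, the triangle inequality yields
\[
\vartheta\sqrt{M_1}\le\Big(\sqrt{\tfrac12+\vartheta}-\sqrt{\tfrac12-\vartheta}\Big)\sqrt{M_1}\le\sqrt{d\,\langle V,A_{m_1}V\rangle}+\sqrt{M_2}.
\]
By (G3), $M_1\ge d\|V_B\|_F^2/C_0$ and $M_2\le C_0d\|V_R\|_F^2$. The claim follows.
\end{proof}

\begin{lemma}[Many large entries]\label{lem:spread}
There is $\delta=\delta(\theta)>0$ such that the following holds under (G1)--(G5). If $V\in\mathcal V$, $\|V\|_F^2=n$ and $\langle V,A_{m_1}V\rangle\le n/(2K)$, then at least $\delta^2n^2$ entries of $F=F(V)$ satisfy $F_{ij}^2\ge1/(4K)$.
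\end{lemma}

\begin{proof}
The set $R=\{i:\|v_i\|^2\le1/\eta_2\}$ has at least $(1-\eta_2)n$ elements. Choose a skew matrix $H$ minimizing $\|V_R-Y_RH\|_F$, and put $V'=V-YH$. Then $F(V')=F$, the matrix $Y_R^\top V'_R$ is symmetric, and $\|V'\|_F^2\ge n$ because $V\in\mathcal V$. Lemma~\ref{lem:deloc} gives $\|V'_R\|_F^2\ge n/(2K)$. By (G1),
\begin{equation}\label{eq:mass}
\sum_{i,j\in R}F_{ij}^2=2\|Y_R(V_R')^{\top}\|_F^2+2\|Y_R^\top V'_R\|_F^2\ge\frac{n^2}{2K}.
\end{equation}
Let $\Gamma$ be the set of $(i,j)\in R\times R$ with $F_{ij}^2\ge1/(4K)$, and suppose that $|\Gamma|\le\delta^2n^2$. Then at most $\delta n$ rows contain more than $\delta n$ elements of $\Gamma$. By the symmetry of $\Gamma$ and (G1),
\[
\sum_{\Gamma}F_{ij}^2\le4\sum_\Gamma\langle y_j,v_i\rangle^2\le\frac4{\eta_2}\big(C\sqrt\delta+2\delta\big)n^2<\frac{n^2}{4K}
\]
for small $\delta$. The other entries in $R\times R$ contribute at most $n^2/(4K)$, which contradicts \eqref{eq:mass}.
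\end{proof}

The next lemma is a quantitative form of the rank count in Lemma~\ref{lem:clique}. A log-determinant, regularized differently at each vertex, takes the place of the rank.

\begin{lemma}[Few small eigenvalues]\label{lem:bulk}
For each $\eta\in(0,1)$ there is an integer $\ell=\ell(\theta,\eta)$ such that, if $p_\theta$ is small enough, w.h.p.\ at most $\eta m$ eigenvalues of $A_{m_1}$ are at most $2^{-\ell}$.
\end{lemma}

\begin{proof}
The claim is trivial unless $n\br>\eta m$, so assume $\br\ge\eta d/2$. Condition on $Y$ satisfying (G2) and $\max_i\|y_i\|^2\le C_0d$. Put $\eta'=\eta/(8C_0)$. For a vector $(\ell_i)\in\{0,\dots,\ell\}^n$ with mean $\bar\ell$, let $D$ be the operator that multiplies $v_i$ by $2^{-\ell_i}$. Let $G^t=(A_t+D)^{-1}$, with $\br\times\br$ blocks $G^t_{ij}$. Consider the condition
\begin{equation}\label{eq:balanced}
2^{-\ell_i}\tr G^t_{ii}\ge\eta'\br\qquad\text{for all }i .
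\end{equation}

\emph{Choice of $D$.} Assume $\|A_{m_1}\|\le C_0$, as in (G3). Start with all $\ell_i=\ell$. While some $i$ violates \eqref{eq:balanced} at $t=m_1$, decrease its $\ell_i$ by one. No index with $\ell_i=0$ is a violator, since then $G_{ii}^{m_1}\succeq I/(C_0+1)$. So the procedure stops. Since $G^t$ decreases with $t$, the final $D$ satisfies \eqref{eq:balanced} for all $t\le m_1$.

The operator $G^{m_1}$ also decreases during the procedure. Hence at the end $2^{-\ell_i}\tr G^{m_1}_{ii}\le2\eta'\br$ whenever $\ell_i<\ell$. For the other indices, of which there are at most $n\bar\ell/\ell$, this quantity is at most $\br$. The trace $\tr(DG^{m_1})=n\br-\tr(A_{m_1}G^{m_1})$ is nondecreasing in $D$. So the number of eigenvalues in question is at most
\begin{equation}\label{eq:count}
2\tr\big(2^{-\ell}(A_{m_1}+2^{-\ell}I)^{-1}\big)\le2\tr(DG^{m_1})\le2n\br\,(2\eta'+\bar\ell/\ell).
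\end{equation}
It remains to bound $\bar\ell$ independently of $\ell$.

\emph{Growth of the determinant.} Fix any vector $(\ell_i)$. If $\alpha$ is the pair drawn at time $t+1$, put
\[
\xi_t=\log_2\frac{\det(A_{t+1}+D)}{\det(A_t+D)}=\log_2\big(1+\langle a_\alpha,G^ta_\alpha\rangle\big)\in[0,\ell+C].
\]
Suppose that \eqref{eq:balanced} holds at time $t<m_1$. We have
\[
d\,\langle a_{ij},G^ta_{ij}\rangle\ge y_j^\top G^t_{ii}y_j-2|y_j^\top G^t_{ij}y_i| .
\]
Apply (G2) to the eigenvectors of $G^t_{ii}$, weight them by their eigenvalues, and use Markov's inequality. For each $i$, all but $\theta n/50$ indices $j$ then satisfy
\[
y_j^\top G^t_{ii}y_j\ge\tfrac12t_0^2\tr G_{ii}^t\ge c_2\,d\,2^{\ell_i},\qquad c_2=t_0^2\eta\eta'/4 .
\]
Moreover, $\sum_{i,j}(y_j^\top G^t_{ij}y_i)^2\le(C_0d)^2\|G^t\|_F^2\le(C_0d)^2n\br4^\ell$. So $2|y_j^\top G^t_{ij}y_i|\le d$ for all but $4C_0^24^\ell n\br$ ordered pairs. Any ordered pair $(i,j)$ outside these two exceptional sets would give $\xi_t\ge\ell_i+\log_2c_2$. At most a fraction $p$ of all pairs has been drawn already. Averaging over ordered pairs gives
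\[
\E[\xi_t\mid\Omega_t]\ge(1-\tfrac\theta{40})\bar\ell-\ell(1+4C_0^24^\ell)p+\log_2c_2\ge(1-\tfrac\theta{40})\bar\ell-1+\log_2c_2,
\]
if $p_\theta$ is small in terms of $\ell$.

\emph{Conclusion.} By Azuma's inequality, $\sum_{t<m_1}(\xi_t-\E[\xi_t\mid\Omega_t])\ge-m_1$, except with probability $\exp(-m_1/(2(\ell+C)^2))$. Since $m_1/n\to\infty$, w.h.p.\ this holds for all $(\ell+1)^n$ vectors $(\ell_i)$, including the one constructed above. For that vector,
\[
m_1\big((1-\tfrac\theta{40})\bar\ell-2+\log_2c_2\big)\le\sum_{t<m_1}\xi_t=\log_2\frac{\det(A_{m_1}+D)}{\det D}\le n\br\big(\bar\ell+\log_2(C_0+1)\big).
\]
As $m_1\ge(1+\theta/2)n\br$, this bounds $\bar\ell$ in terms of $\theta$ and $\eta$ alone. For $\ell$ large, \eqref{eq:count} is thus at most $\eta n\br\le\eta m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle} in case (a2)]
Put $c_1=\delta^2\theta/(160K)$, and choose $\eta$ with $\eta\log(1+4\sqrt{C_0/c_1})\le c_1/2$. Take $\ell$ from Lemma~\ref{lem:bulk}, and let $z=\min\{2^{-\ell},1/(2K)\}$. The space $\mathcal V$ is invariant under $A_{m_1}$. Let $\mathcal K\subset\mathcal V$ be spanned by the eigenvectors with eigenvalue at most $z$. Then $\dim\mathcal K\le\eta m$ w.h.p.

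Condition on $Y$ and $\Omega_{m_1}$, and fix $V\in\mathcal K$ with $\|V\|_F^2=n$. We may assume $p\le\delta^2/4$. By Lemma~\ref{lem:spread}, each of the remaining $m-m_1\ge\theta m/5$ draws finds a pair with $F(V)_{ij}^2\ge1/(4K)$ with conditional probability at least $\delta^2/2$. Except with probability $e^{-c_1m}$, there are at least $\delta^2\theta m/20$ such draws, and then $\langle V,A_mV\rangle\ge c_1n$.

Apply this, after scaling, to a $\frac12\sqrt{c_1/C_0}$-net of the unit sphere of $\mathcal K$ with at most $e^{c_1m/2}$ points. Since $\|A_m\|\le C_0$, w.h.p.
\[
\|A_m^{1/2}V\|_F\ge\tfrac12\sqrt{c_1}\,\|V\|_F\qquad\text{for all }V\in\mathcal K .
\]
Now write any $V\in\mathcal V$ as $V_1+V_2$ with $V_1\in\mathcal K$ and $V_2\perp\mathcal K$. Then
\[
\|A_m^{1/2}V\|_F\ge\|A_{m_1}^{1/2}V\|_F\ge\sqrt z\,\|V_2\|_F,\qquad
\|A_m^{1/2}V\|_F\ge\tfrac12\sqrt{c_1}\,\|V_1\|_F-\sqrt{C_0}\,\|V_2\|_F .
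\]
Hence $\langle V,A_mV\rangle\ge c_3\|V\|_F^2$ on $\mathcal V$, with $c_3=c_3(\theta)>0$. Every $F\in\widehat T$ equals $F(V)$ for some $V\in\mathcal V$, and $\|F\|_F^2\le8n\|V\|_F^2$ by (G1). Thus
\[
\|\PO F\|_F^2\ge2d\,\langle V,A_mV\rangle\ge\frac{c_3d}{4n}\|F\|_F^2\ge\frac{c_3p}8\|F\|_F^2,
\]
and Lemma~\ref{lem:lift} completes the proof.
\end{proof}

\section{Proof of Local Quadratic Convergence and of Its Sharpness}\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:det}}

The iteration commutes with scaling, so in this subsection we assume $\sigma_*=1$. In particular, $\sigma_r\ge1$.

\begin{lemma}[One step]\label{lem:step}
Let $0<s\le\sqrt{\lambda_\Omega}$. Let $X$ be feasible with $0<\delta:=\|X-X^0\|\le s/8$, and let $\tau=\sigma_{r+1}(X)$. Then
\begin{equation}\label{eq:tau}
\frac{s\delta}{4\sqrt n}\le\tau\le\delta .
\end{equation}
For $0<\epsilon\le\tau$, let $X^+$ be the successor of $(X,\epsilon)$, and put $\zeta=\frac\tau\epsilon\big(\frac{14\delta\tau}s+2\delta^2\big)$. Then $\|X^+-X^0\|_F\le2\zeta/s$. If $\zeta\le s^2/8$, then also $\sigma_{r+1}(X^+)\le3\zeta$.
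\end{lemma}

\begin{proof}
By Weyl's inequality, $\tau\le\delta$, and in an eigenbasis of $X$ we have
\[
X=\begin{pmatrix}\Lambda&0\\0&S\end{pmatrix},\qquad
X^0=\begin{pmatrix}A&B\\B^\top&D\end{pmatrix},\qquad
M=\begin{pmatrix}\Lambda&0\\0&M_2\end{pmatrix},
\]
where $\|S\|=\tau$, $\|B\|\le\delta$ and $\epsilon I\preceq M_2\preceq\tau I$. The $i$-th eigenvalues of the $r\times r$ matrices $\Lambda$ and $A$ are at least $\sigma_i-2\delta\ge\sigma_i/2$. Hence $\|\Lambda^{-1}\|_F\le2$ and $\|A^{-1}\|_F\le2$. Since $X^0$ has rank $r$, we have $D=B^\top A^{-1}B$. Using $\|A-\Lambda\|\le\delta$, we obtain
\begin{equation}\label{eq:blocks}
\|\Lambda^{-1}A\Lambda^{-1}\|_F\le3,\qquad\|\Lambda^{-1}B\|_F\le2\delta,\qquad\|D\|_F\le2\delta^2 .
\end{equation}
The range of $X^0$ is the graph of $B^\top A^{-1}$, a matrix of norm at most $2\delta$. So $Q_0$ is within $2\delta$ of the projector onto the second block. For $Z\in\N$ this gives
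\begin{equation}\label{eq:nsp}
\big|\,\|Z_{22}\|_F-\|Q_0ZQ_0\|_F\big|\le4\delta\|Z\|_F\le\tfrac s2\|Z\|_F,\qquad\text{and hence}\qquad\|Z\|_F\le\tfrac2s\|Z_{22}\|_F .
\end{equation}
For $Z=X-X^0$ we get $s\delta/2\le\|S-D\|_F\le\sqrt n\,\tau+s\delta/4$, which proves \eqref{eq:tau}.

Now let $Z=X^+-X^0$ and $a=\|Z\|_M$. Then $\|Z_{22}\|_F\le\tau a$, so $\|Z\|_F\le2\tau a/s$. By \eqref{eq:opt}, $a^2=-\langle M^{-1}X^0M^{-1},Z\rangle$. We estimate this block by block with \eqref{eq:blocks}, using the weighted norm on the last block:
\[
a^2\le3\|Z\|_F+\frac{4\delta}\epsilon\|Z\|_F+\frac{2\delta^2}\epsilon a
\le\frac{7\delta}\epsilon\cdot\frac{2\tau a}s+\frac{2\delta^2}\epsilon a .
\]
Thus $\|Z_{22}\|_F\le\tau a\le\zeta$ and $\|Z\|_F\le2\zeta/s$. By \eqref{eq:nsp}, $\|Q_0ZQ_0\|_F\le2\zeta$.

If $\zeta\le s^2/8$, then $\|Z\|\le s/4$. In an eigenbasis of $X^0$, the leading $r\times r$ block of $X^+$ then has an inverse of norm at most $2$. Subtracting the Schur complement from the last block leaves a matrix of rank $r$. Hence $\sigma_{r+1}(X^+)\le\|Q_0ZQ_0\|+2\|Z\|^2\le3\zeta$.
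\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $s^2=\min\{\lambda_\Omega,n^{-1/2}\}$, so that $\varrho=s^2/100$. Call an index $j$ \emph{fresh} if $\epsilon_j=\sigma_{r+1}(X^{(j)})$. Let $j$ be fresh with $\delta=\|X^{(j)}-X^0\|<\varrho$, and put $\tau=\epsilon_j$. We may assume that none of the iterates considered equals $X^0$, since otherwise the algorithm has stopped there. By \eqref{eq:tau}, it cannot stop at any other matrix within distance $s/8$ of $X^0$.

In Lemma~\ref{lem:step} we have $\zeta=14\delta\tau/s+2\delta^2\le16\delta^2/s\le s^2/8$. Therefore
\begin{equation}\label{eq:one}
\|X^{(j+1)}-X^0\|_F\le32\,\delta^2/s^2\le\varrho\,(\delta/\varrho)^2 .
\end{equation}

Suppose that $j+1$ is not fresh, and let $\tau'=\sigma_{r+1}(X^{(j+1)})$. Then $\epsilon_{j+1}=\tau$. Since $\delta/s\le1/100$,
\[
\tau<\tau'\le3\zeta\le\tau/2+6\delta^2 .
\]
So $\tau\le12\delta^2$, and consequently $\zeta\le4\delta^2$. This gives $\tau'\le12\delta^2$ and $\|X^{(j+1)}-X^0\|\le8\delta^2/s\le s/8$. We apply Lemma~\ref{lem:step} again, now to $(X^{(j+1)},\tau)$. By \eqref{eq:tau} and $\sqrt n\,\delta\le1/100$, its parameter $\zeta'$ satisfies
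\[
\zeta'\le\frac{12\delta^2}\tau\cdot\frac{1472\,\delta^4}{s^2}\le\frac{10^5\sqrt n\,\delta^5}{s^3}\le\frac{10^3\delta^4}{s^3},
\qquad
\frac{\zeta'}\tau\le\frac{4000\sqrt n\,\delta^3}{s^4}\le\frac{40\,\delta^2}{s^4}<\frac13 .
\]
In particular $\zeta'\le s^2/8$, and $\sigma_{r+1}(X^{(j+2)})\le3\zeta'<\epsilon_{j+1}$. So $j+2$ is fresh, and
\begin{equation}\label{eq:two}
\|X^{(j+2)}-X^0\|_F\le2000\,\delta^4/s^4\le\varrho\,(\delta/\varrho)^4 .
\end{equation}
Induction along the fresh indices, using \eqref{eq:one} and \eqref{eq:two}, proves \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The symmetric matrices that annihilate $\one$ and the range of $X^0$ form a space of dimension $\binom{n-r}2>m$. So there is $S\in\N$ with $S=Q_0SQ_0$ and $\|S\|=1$.

\begin{proof}[Proof of (i)]
If $m<nr-\binom{r+1}2$, then $\cl\Omega\ne\II$ by Lemma~\ref{lem:facts}(ii). If $i$ has degree less than $r$, choose $v_i\ne0$ orthogonal to $\pp_i-\pp_j$ for all neighbors $j$, and set all other $v_j$ to zero. As the points span $\R^r$, some form does not vanish on this motion, and again $\cl\Omega\ne\II$. In both cases $\lambda_\Omega=0$, so there is a nonzero $F\in\N$ with $Q_0FQ_0=0$. In an eigenbasis of $X^0$, write
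\[
X^0=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad F=\begin{pmatrix}A&B\\B^\top&0\end{pmatrix}.
\]
Put $X_t=X^0+t(F+S)$, and suppose for a contradiction that $X_t^+-X^0=o(t)$ as $t\to0$.

An orthogonal change of basis of the form $I+O(t)$ makes $X_t$ block diagonal. In the new basis, the $(1,1)$, $(1,2)$ and $(2,2)$ blocks of $X^0$ are $\Sigma+O(t)$, $-tB+O(t^2)$ and $O(t^2)$. Those of $F$ are $A+O(t)$, $B+O(t)$ and $O(t)$. Also $\epsilon=\sigma_{r+1}(X_t)=|t|+O(t^2)$ and $M=\diag(\Sigma+O(t),\epsilon I)$. Hence $M^{-1}FM^{-1}=O(1/|t|)$, and \eqref{eq:opt} gives
\[
0=\langle X^0,M^{-1}FM^{-1}\rangle+o(1)=\tr(\Sigma^{-1}A)-2\operatorname{sign}(t)\tr(B^\top\Sigma^{-1}B)+o(1).
\]
Using both signs of $t$, we find $B=0$ and $\tr(\Sigma^{-1}A)=0$. Then $M=\diag(\Sigma+tA,|t|I)$ in the original basis, and \eqref{eq:opt} becomes
\[
0=\tr\big((\Sigma+tA)^{-1}A(\Sigma+tA)^{-1}(\Sigma+o(t))\big)=-2t\,\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F^2+o(t).
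\]
So $A=0$, contradicting $F\ne0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $X=X^0+\delta S$. Then $M=X^0+\delta Q_0$ and $M^{-1}X^0M^{-1}=G$. Let $Z=X^+-X^0$. By \eqref{eq:opt},
\[
\|Z\|_M^2=-\langle G,Z\rangle,\qquad|\langle G,E\rangle|\le\|Z\|_M\|E\|_M\quad\text{for all }E\in\N .
\]
Choose $E=J(G-\PO G)J=G-J(\PO G)J$. It lies in $\N$ because $Jw_\alpha J=w_\alpha$. We have $\langle G,E\rangle\ge(1-q)\|G\|_F^2\ge\frac12\|G\|_F^2$ and
\[
\|E\|_M\le\frac{\|G\|_F}{\sigma_r}+\frac{\sqrt q\,\|G\|_F}\delta\le\frac{2\sqrt q\,\|G\|_F}\delta .
\]
Therefore $|\langle G,Z\rangle|=\|Z\|_M^2\ge\delta^2\|G\|_F^2/(16q)$. Both claimed bounds follow, since $\|G\|_F=1/\sigma_*$ and $|\langle G,Z\rangle|\le\|G\|_F\min\{\|Z\|_F,\sqrt r\,\|Z\|\}$.

Finally, $G_{ii}^2\le(\Pi_0)_{ii}(G^2)_{ii}$, so the expectation of $\|\PO G\|_F^2$ over $\Omega$ is at most $(p+\mu r/n)\|G\|_F^2$. In case (a3) we have $\mu r/n\le p$. In case (a2), (G1) and (G3) give $\mu r/n\le\max_i\|y_i\|^2/\sigma_{\min}^2(Y)\le2C_0p$ w.h.p. Markov's inequality proves the last assertion.
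\end{proof}

\end{document}
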